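# High Dimensional Range Search in One Sorted List: The Optimal Exponent Is 4c/(c+1)²

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Similar document detection calls for range search in high dimension, with a radius that the user picks at query time. Databases, however, are built for one-dimensional range searches. We determine how many one-dimensional searches on a single sorted list are needed to answer one high dimensional query. The answer must contain all points within distance $r$ of the query and none beyond distance $cr$. For $n$ points, we construct one random order, independent of the data, of $r$ and of $c$, in which $n^{4c/(c+1)^2+o(1)}$ intervals suffice in expectation, in any dimension. We prove that no data independent order has a smaller exponent, for any $c>1$. This also gives the exact exponent for Hamming distance and for $\ell_p$ with $1\le p\le2$. If the order may depend on the data, the optimal exponent is $\Theta(1/(c\sqrt{\log c}))$ for large $c$ and $1-\Theta((c-1)^2)$ for $c$ near 1.

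## 1. INTRODUCTION

This section recalls the application behind the problem and then states the problem and the results.

### 1.1 Similar Document Detection

Sperling, Jin, Rayvych, Li and Yi [22] find near duplicates in legal corpora by representing each document as a vector of character counts and retrieving a Euclidean ball around the query. Their setting imposes three requirements:

- *Radius*: Reviewers change the similarity threshold from one query to the next.
- *Arrival*: Documents come in waves, so an arrangement fitted to the current corpus becomes stale.
- *Storage*: The corpus lives in a relational database, which searches efficiently along a sorted column.

They intersect several one-dimensional range searches on random projections. They bound recall and precision, but not cost. In their experiments the bottleneck is the first range, which holds hundreds of thousands of documents. They suggest data dependent constructions as a next step.

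Two questions arise. How cheaply can high dimensional range search be reduced to one-dimensional range search? How much does it help to see the data first?

### 1.2 Range Search in One Sorted List

We study these questions for a single sorted column and take a union of ranges. Let $\mathcal U\subset\mathbb R^d$ be a finite universe of any size, and let $\mathcal D\subseteq\mathcal U$ be a database of at most $n$ points. Given a query $(q,r)$ and a factor $c>1$, call $x\in\mathcal D$ *near* if $|x-q|\le r$ and *far* if $|x-q|>cr$. For a linear order on $\mathcal D$, define

$$N(q,r)=\text{the least number of intervals whose union contains every near point and no far point.}$$

Equivalently, delete the points that are neither near nor far, and count the maximal blocks of near points. Once the intervals are known, the answer can be counted, summed or relabeled in $O(\log n)$ operations per interval, however many documents it contains.

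An order is *data independent* if it is the restriction to $\mathcal D$ of a random order of $\mathcal U$ whose law does not depend on $\mathcal D$. Our main result is that the best data independent order has worst-case expected cost $n^{\rho(c)\pm o(1)}$ when $d/\log n\to\infty$, where

$$\rho(c)=\frac{4c}{(c+1)^2}.$$

The upper bound is Corollary 2 and the lower bound is Theorem 5. Theorem 7 answers the second question. For large $c$, seeing the data divides the exponent by a factor of order exactly $\sqrt{\log c}$. Near $c=1$, it changes the saving over a linear scan only by a constant factor in the exponent.

Earlier work is reviewed in Section 2. The order and its guarantees appear in Section 3, the lower bounds and data dependent orders in Section 4, and open problems in Section 5. The longer proofs are in the appendix.

## 2. RELATED WORK

Three lines of work are closest to ours. After describing them, we credit the techniques that we borrow.

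**Orders with few intervals.** For exact queries, the number of intervals is known as the clustering number of a space filling curve. It has been studied in fixed dimension [24]. Chazelle and Welzl [7] give data dependent orders in which every ball consists of $O_d(n^{1-1/d})$ intervals, which says nothing once $d\ge\log n$. Locality-sensitive orderings [4, 11] solve a different problem: they provide many orders, one of which is good for each given pair of points.

**Approximate range search.** The query semantics above is that of Arya and Mount [3], whose bounds are exponential in $d$. Chazelle, Liu and Magen [6] treat high dimension with space $n^{O(1/\varepsilon^2)}$. For $c=1+\varepsilon$ and one fixed radius, Kalavas and Psarros [13] compute range sums in near-linear space and time
$$n^{1-\Theta(\varepsilon^4/\log(1/\varepsilon))}+t^{\Theta(\varepsilon^2)}n^{1-\Theta(\varepsilon^2)},$$
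where $t$ is the number of points that are neither near nor far. This is linear in the worst case. Their stabbing number counts only edges that join a near point directly to a far point, so it does not bound $N(q,r)$. Hashing with near-linear space [19, 2] finds one near neighbor quickly, but it pays for every point that it reports.

**Sparse partitions.** These are partitions into parts of diameter at most $\Delta$ such that every ball of radius $\Delta/\sigma$ meets few parts [12]. Filtser [10] shows that the optimal number for general $n$-point metrics is $n^{\Theta(1/\sigma)}$. He also proves a lower bound of $(1+1/(2\sigma))^d$ for all of $\mathbb R^d$. Listing the parts consecutively gives a data dependent order with $n^{O(1/c)}$ intervals, for one radius and large $c$.

**Borrowed techniques.** Our splitting step is ball carving [5, 1], written as correlated sampling [14]. Filtser [11] also derives orders from hierarchical ball carving. Probing many cells of one table goes back to [19], and scoring Poisson points by a likelihood ratio comes from channel simulation [16]. The data independent lower bound compares noise rates on the cube, as in [18], and differentiates along an entropic interpolation [15]. Lemma 11 combines the analysis of tempered posteriors [25], an information bound on Gaussian maxima [20], and telescoping over scales [9]. The passage from expansion to a lower bound for partitions follows [10].

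## 3. AN ORDER FOR HIGH DIMENSIONAL RANGE SEARCH

We define the order, bound its two kinds of error, and deduce the bound on the number of intervals.

Throughout, $c>1$ is fixed and $n$ is large in terms of $c$. Write
$$L=\ln n,\qquad \theta(c)=\frac{(c-1)^2}{4c},\qquad\text{so that}\qquad\rho(c)=\frac1{1+\theta(c)}.$$
Asymptotic notation in $n$ may hide a dependence on $c$, but never on $d$, $\mathcal U$, $\mathcal D$ or the query.

The basic operation *splits* a finite set $S$ using a map $\Phi:S\to\mathbb R^d$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Draw a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)^2$. We call its points $(y,v,\tau)$ *atoms* and regard $\tau$ as an arrival time. An atom *covers* $x$ if
$$v\le\varphi(y-\Phi(x)).$$
Each point of $S$ joins the earliest atom that covers it. The nonempty groups are listed in order of arrival.

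---

**Algorithm 1** Range Search in One Sorted List

*// Offline processing*

1. Set $\eta=L^{-1/2}$. For $j\in\mathbb Z$, set $t_j=(1+\eta)^j$ and $\Phi_j(x)=\sqrt{t_j}\,x$.
2. Start from the single node $\mathcal U$. For increasing $j$, split each node of level $j-1$ using $\Phi_j$ and a fresh Poisson process. The groups are its children, of level $j$.
3. Sort the points in the depth-first order of this tree.

*// Online processing.* The input is $q,r,c$, a budget $M\in[2,n]$, and an anchor $p$ with $|p-q|\le Lr$ that is independent of the tree.

4. Let $j_0$ be the last level with $t_{j_0}r^2\le L^{-6}$. The *entry nodes* are the nodes of level $j_0$ that meet $\mathcal D\cap B(p,\,2L^{-2}t_{j_0}^{-1/2})$.
5. Let $j_1$ be the first level with $r^2\sum_{j_0<j\le j_1}t_j\ge(2/c)\ln M$.
6. Give a node of level $j$ with atom $(y,v,\tau)$ the score
$$u=\max\{1,\tau\}\cdot\max\Big\{1,\frac{v}{\varphi(y-\Phi_j(q))}\Big\}.$$
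7. **Output** every descendant at level $j_1$ of an entry node whose scores along levels $j_0+1,\dots,j_1$ have product at most $M$.

---

Almost surely, $\mathcal U$ stays whole at all sufficiently small levels and all nodes are singletons at sufficiently large levels (Appendix A). The order is therefore well defined, and every node is an interval. Until we consider running time, the anchor can simply be $p=q$.

**THEOREM 1.** *For every database and query, Algorithm 1 outputs at most $Mn^{o(1)}$ intervals in expectation. Each near point is missed with probability at most $M^{-\theta(c)}n^{o(1)}$. Each far point is included with probability at most $M^{-\theta(c)}n^{o(1)}$.*

Appendix A contains the proof. One more interval repairs each error: add a singleton for a missed near point, or cut an interval at a far point. The choice $M=n^{\rho(c)}$ makes $M=nM^{-\theta(c)}$ and gives the following bound.

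**COROLLARY 2.** *For every database and query, the order of Algorithm 1 satisfies*
$$\mathbb E\,N(q,r)\le n^{\rho(c)+o(1)}.$$

At the price of a factor $d$, the bound holds for all queries at once, including queries chosen after seeing the order.

**THEOREM 3.** *For every database, with probability at least $1-1/n$, the order of Algorithm 1 satisfies $N(q,r)\le d\,n^{\rho(c)+o(1)}$ for all $q\in\mathbb R^d$ and $r>0$.*

Appendix B contains the proof. We next bound the time needed to find a valid family of intervals. The model is the real RAM with Gaussian and uniform sampling.

**THEOREM 4.** *Suppose that the ratio of the largest to the smallest distance in $\mathcal D$ is $n^{O(1)}$. In expected polynomial time one can build an index of expected size $dn^{1+o(1)}$ with the following property. For each query, with probability $1-o(1)$, it returns intervals of the order that contain all near points and no far point. The expected query time is $dn^{\sigma(c)+o(1)}$, where*
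$$\sigma(c)=\min\Big\{\frac{4c}{(c-1)^2},\ \frac{2}{2+\theta(c^{1/3})}\Big\}<1.$$

Appendix C contains the proof.

**Remark.** The ratio $\sigma(c)/\rho(c)$ tends to 1 as $c\to\infty$, and both exponents are $1-\Theta((c-1)^2)$ as $c\to1$. The hypothesis on distances holds for count vectors of documents of polynomial length.

## 4. OPTIMALITY

We compare Algorithm 1 first with all data independent orders and then with all orders.

### 4.1 Data Independent Orders

**THEOREM 5.** *For every $c>1$ and $\delta>0$ there is a constant $C$ such that the following holds for large $n$ and all $d\ge C\ln n$. For every random order of $\{0,1\}^d$, there are a database of at most $n$ points and a query with $q\in\{0,1\}^d$ such that*
$$\mathbb E\,N(q,r)\ge n^{\rho(c)-\delta}.$$

Appendix D contains the proof.

For $1\le p\le2$, the distance $\|x-x'\|_p^{p/2}$ embeds isometrically in Hilbert space [21]. On $\{0,1\}^d$ it equals the Euclidean distance. Since Corollary 2 does not depend on the dimension, both bounds transfer.

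**COROLLARY 6.** *Let $1\le p\le2$. For finite universes in $\ell_p$, with queries from the universe, the optimal worst-case exponent of a data independent order is exactly $\rho(c^{p/2})$. For Hamming distance it is $4\sqrt c/(1+\sqrt c)^2$.*

**Remark.** Data independent hashing with near-linear space finds one Euclidean near neighbor with exponent $\rho(c^2)\approx4/c^2$ [2]. Isolating all near points in one list has exponent $\rho(c)\approx4/c$, and is therefore polynomially more expensive.

### 4.2 Data Dependent Orders

Let $N^*(n,c)$ be the least number such that every Euclidean set of at most $n$ points, in any dimension, has an order with $N(q,r)\le N^*(n,c)$ for all $q$ and $r$.

**THEOREM 7.** *There are absolute constants $C_1,C_2>0$ such that, for each fixed $c$ and all large $n$,*
$$n^{C_1/(c\sqrt{\ln c})}\le N^*(n,c)\le n^{C_2/(c\sqrt{\ln c})}\qquad\text{if }c\ge2,$$
$$n^{1-C_2\varepsilon^2}\le N^*(n,c)\le n^{1-C_1\varepsilon^2}\qquad\text{if }c=1+\varepsilon,\ 0<\varepsilon\le1/10.$$

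The upper bounds are proved in Appendix E and the lower bounds in Appendix F.

**Remark.** Appendix F converts orders into partitions, and its lower bound for $c\ge2$ applies to arbitrary partitions. It follows that, for fixed $\sigma\ge4$, the optimal sparse partitions of $n$-point Euclidean sets meet each ball in $n^{\Theta(1/(\sigma\sqrt{\ln\sigma}))}$ parts. For general metrics the answer is $n^{\Theta(1/\sigma)}$ [10].

## 5. CONCLUSION

One sorted list, chosen before the data arrive, answers approximate range queries of every radius with $n^{4c/(c+1)^2+o(1)}$ one-dimensional searches, and this exponent is optimal. For large $c$, knowledge of the data improves the exponent by a factor $\Theta(\sqrt{\log c})$.

The data dependent exponent is determined here only up to constants, and Theorem 7 comes with no fast query procedure. The time exponent $\sigma(c)$ exceeds $\rho(c)$, and we do not know whether this is necessary. Our lower bounds concern one order, and do not apply to general data structures. The results are asymptotic, and we make no claim about practical speed.

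## 6. REFERENCES

[1] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *Commun. ACM*, 51(1), 2008.

[2] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*, 2017.

[3] S. Arya and D. M. Mount. Approximate range searching. *Comput. Geom.*, 17, 2000.

[4] T. M. Chan, S. Har-Peled, and M. Jones. On locality-sensitive orderings and their applications. arXiv:1809.11147.

[5] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. In *FOCS*, 1998.

[6] B. Chazelle, D. Liu, and A. Magen. Approximate range searching in higher dimension. *Comput. Geom.*, 39, 2008.

[7] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 4, 1989.

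[8] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*, 2004.

[9] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69, 2004.

[10] A. Filtser. Scattering and sparse partitions, and their applications. arXiv:2001.04447.

[11] A. Filtser. Labeled nearest neighbor search and metric spanners via locality sensitive orderings. arXiv:2211.11846.

[12] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In *STOC*, 2005.

[13] A. Kalavas and I. Psarros. Space-efficient approximate spherical range counting in high dimensions. arXiv:2603.12106, 2026.

[14] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 49, 2002.

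[15] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 34, 2014.

[16] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 64, 2018.

[17] S. Narayanan and J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. In *STOC*, 2019.

[18] R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality sensitive hashing (except when q is tiny). arXiv:0912.0250.

[19] R. Panigrahy. Entropy based nearest neighbor search in high dimensions. In *SODA*, 2006.

[20] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

[21] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44, 1938.

[22] M. Sperling, R. Jin, I. Rayvych, J. Li, and J. Yi. Similar document detection and electronic discovery: So many documents, so little time.

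[23] R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 24, 1996.

[24] P. Xu and S. Tirthapura. On the optimality of clustering properties of space filling curves. In *PODS*, 2012.

[25] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 34, 2006.

## APPENDIX

### A: Proof of Theorem 1

Let $g$ be a standard Gaussian vector. The *Gaussian width* of a finite set $X$ is $w(X)=\mathbb E\max_{x\in X}\langle g,x\rangle$. It is monotone and translation invariant, and $\operatorname{diam}X\le\sqrt{2\pi}\,w(X)$. If $X$ has at most $n$ points and lies in a ball of radius $R$, then $w(X)\le R\sqrt{2L}$. We also use the McMullen–Vitale inequality [23]:
$$\mathbb E\exp\max_{x\in X}\big(\langle g,x\rangle-|x|^2/2\big)\le e^{w(X)}.\tag{1}$$

**LEMMA 8.** *A split using $\Phi$ has the following properties.*

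*(a) For the atom joined by $x$, the variables $\tau$, $y-\Phi(x)$ and $v/\varphi(y-\Phi(x))$ are independent. They are respectively standard exponential, standard Gaussian, and uniform on $[0,1]$.*

*(b) If $|\Phi(x)-\Phi(x')|=D$, then $x$ and $x'$ stay together with probability at most $e^{-D^2/8}$, and are separated with probability at most $D$.*

*(c) If $|A|\le n$ and $w(\Phi(A))\le w$, the expected number of groups meeting $A$ is at most $(1+L)e^w$. If $w\le1$, it is also at most $e^{6w}$.*

*Proof.* The atoms covering $x$ arrive at rate 1, and their marks $(y,v)$ are uniform under the graph of $\varphi_x=\varphi(\cdot-\Phi(x))$. This gives (a).

Two points stay together with probability $\int\min(\varphi_x,\varphi_{x'})/\int\max(\varphi_x,\varphi_{x'})$. The denominator is at least 1. Part (b) follows from $\int\sqrt{\varphi_x\varphi_{x'}}=e^{-D^2/8}$ and $\int|\varphi_x-\varphi_{x'}|\le D$.

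For (c), the atoms covering some point of $A$ arrive at rate $\int\max_{x\in A}\varphi_x$, which is at most $e^w$ by (1). By optional stopping, the expected number of groups meeting $A$ is at most $e^w$ times the expected time until all of $A$ is covered. That time is a maximum of at most $n$ standard exponentials, so its mean is at most $1+L$.

Its mean is also at most $1/\int\min_{x\in A}\varphi_x$, the mean wait for one atom that covers all of $A$. Translate so that $0\in\Phi(A)$. By Jensen's inequality and the diameter bound,
$$\int\min_{x\in A}\varphi_x=\mathbb E\exp\min_{x\in A}\big(\langle g,\Phi(x)\rangle-|\Phi(x)|^2/2\big)\ge e^{-w-\pi w^2}.$$
For $w\le1$ we have $2w+\pi w^2\le6w$. □

Part (b) and the Borel–Cantelli lemma show that the tree is well defined. Its restriction to $\mathcal D$ has the same law as the tree built on $\mathcal D$ alone, so we use the latter from now on. The bounds in (c) multiply over successive levels, because width is monotone and each node uses fresh randomness.

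*Proof of Theorem 1.*

**Entry nodes.** The ball in step 4 has radius at least $2Lr$, so it contains every near point. Let $A$ be its intersection with $\mathcal D$. Since $\sum_{j\le j_0}\sqrt{t_j}\le4\sqrt{t_{j_0}}/\eta$, we have $\sum_{j\le j_0}w(\Phi_j(A))\le12/L$. By Lemma 8(c), the expected number of entry nodes is $O(1)$.

**Scored levels.** Put $k=j_1-j_0$ and $T=\sum_{j_0<j\le j_1}t_j$. Then $k=O(\sqrt L\ln L)$. Since $t_{j_1}=t_{j_0+1}+\eta\sum_{j_0<j<j_1}t_j$, we have $t_{j_1}r^2=O(\sqrt L)$. Hence
$$(2/c)\ln M\le r^2T\le(2/c)\ln M+O(\sqrt L).\tag{2}$$

**Number of intervals.** Apply the score formula to all atoms of one Poisson process. The substitution $v=s\,\varphi(y-\Phi_j(q))$ gives
$$\mathbb E\sum_{\text{atoms}}u^{-1-1/L}=\Big(\int_0^\infty\max\{1,s\}^{-1-1/L}\,ds\Big)^2=(1+L)^2.$$
Consider the descendants $i\le k$ levels below an entry node. The expected number whose score product is at most $M$ is therefore at most
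$$M^{1+1/L}(1+L)^{2i}\le Mn^{o(1)}.\tag{3}$$

**Errors.** Fix $x$ and let $D=|x-q|$. The scores on the path of $x$ are independent. By Lemma 8(a), the score at level $j$ is $\max\{1,\tau\}\max\{1,V\Lambda\}$, where $\tau$ is exponential, $V$ is uniform, and $\ln\Lambda\sim\mathcal N(t_jD^2/2,\,t_jD^2)$, all independent. For real $s$,
$$\mathbb E\Lambda^s=e^{s(s+1)t_jD^2/2}.$$
Choose $a=(c-1)/2$ and $b=(c-1)/(2c)<1/2$. Then
$$a(a+1)=c^2b(1-b)=(c^2-1)/4.$$
Let $U$ be the product of the $k$ scores of $x$.

Suppose that $x$ is near. Each score satisfies $\mathbb Eu^a\le(1+\Gamma(1+a))(1+\mathbb E\Lambda^a)\le C\,\mathbb E\Lambda^a$, where $C=2+2\Gamma(1+a)$. Markov's inequality and the upper bound in (2) give
$$\Pr(U>M)\le C^kM^{-a}e^{(c^2-1)r^2T/8}\le M^{-\theta(c)}n^{o(1)}.\tag{4}$$

Suppose that $x$ is far. Each score satisfies $\mathbb Eu^{-b}\le\mathbb EV^{-b}\,\mathbb E\Lambda^{-b}\le2\,\mathbb E\Lambda^{-b}$. The lower bound in (2) gives
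$$\Pr(U\le M)\le2^kM^be^{-(c^2-1)r^2T/8}\le M^{-\theta(c)}n^{o(1)}.\tag{5}$$
This completes the proof. □

### B: Proof of Theorem 3

We state the concentration argument for arbitrary maps $\Phi_j$, so that Appendix E can reuse it. Attach to the levels positive lengths $\Delta_j$ with $\Delta_j/\Delta_{j+1}\ge1+1/L$. Call the tree *regular* if, for all distinct $x,x'\in\mathcal D$ and all $j$:

- $x$ and $x'$ share a node of level $j$ whenever $\Delta_j\ge n^5|x-x'|$;
- they lie in different nodes of level $j$ whenever $\Delta_j\le|x-x'|$.

For a query, let $j_+$ be the first level with $\Delta_{j_+}\le(c-1)r$. For $S\subseteq\mathcal D$ and $j\le j_+$, define $Z(S,j)$ as follows. Split $S$ recursively at levels $j,\dots,j_+$, and put the near points first inside each final group. Delete the points that are neither near nor far, and count the maximal blocks of near points.

**LEMMA 9.** *Suppose that the tree is regular with probability at least $1-n^{-2}$. Suppose also that $\mathbb EZ(S,j)\le\mu$ for all queries, all $S$ and all $j\le j_+$, where $\mu\ge1$. Then, with probability at least $1-1/n$, every query satisfies $N(q,r)\le dL^{O(1)}\mu$.*

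*Proof.* Fix a query. Let $j_-$ be the last level with $\Delta_{j_-}\ge2n^5r$, and put $K=j_+-j_-=O(L^2)$.

Generate $Z=Z(S,j_-+1)$ with a stack that initially holds $(S,j_-+1)$. In each step, pop a pair $(S',j)$ and wait for the next atom that covers a nonempty subset $S''$ of $S'$. Push $(S'\setminus S'',j)$ if this set is nonempty. Then output $S''$ if $j=j_+$, and otherwise push $(S'',j+1)$.

The stack holds at most one set per level. Poisson processes are memoryless, so after any step the remaining output is a concatenation of at most $K$ fresh runs of the procedure. The number of blocks is subadditive under concatenation. Thus the conditional expected number of further blocks is at most $K\mu$.

Each step adds at most one block. Let $h=\lceil2K\mu\rceil$, and apply Markov's inequality whenever the count first reaches a multiple of $h$. This gives $\Pr(Z\ge ih)\le2^{-i}$.

Now let $S$ be the node of level $j_-$ that contains a fixed near point, if there is one. In a regular tree, $S$ contains all near points, and no node of level $j_+$ contains both a near and a far point. In that case $N(q,r)=Z$. So the probability that the tree is regular and $N(q,r)\ge ih$ is at most $2^{-i}$.

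The value $N(q,r)$ depends only on the near set and the far set. Balls have VC dimension $d+1$, so at most $(n+1)^{2d+2}$ such pairs of sets occur. Choose one query for each pair and take a union bound with $i=O(dL)$. □

*Proof of Theorem 3.* Let $T_j=\sum_{i\le j}t_i=t_{j+1}/\eta$ and $\Delta_j=\sqrt{32L/T_j}$. By Lemma 8(b), two points at distance $D\ge\Delta_j$ share a node of level $j$ with probability at most $e^{-T_jD^2/8}\le n^{-4}$. Two points at distance $D\le n^{-5}\Delta_j$ are separated by level $j$ with probability at most $D\sum_{i\le j}\sqrt{t_i}=O(Ln^{-5})$. Only one level per pair needs to be checked for each condition. Hence the tree is regular with probability at least $1-n^{-2}$.

It remains to bound $\mathbb EZ(S,j)$. Take $M=n^{\rho(c)}$ and $p=q$. Any levels up to $j_0$ produce $O(1)$ entry nodes in expectation. If $j>j_0$, take $S$ as the only entry node. Score the levels from $\max\{j,j_0+1\}$ onward. Stop when their total $T$ satisfies $r^2T\ge(2/c)\ln M$, or at $j_+$ if that comes first.

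Every level $i\le j_+$ has $t_ir^2=O(\sqrt L)$. So there are $O(\sqrt L\ln L)$ scored levels, and the upper bound in (2) holds. Therefore (3) and (4) apply.

If the threshold is reached, (5) applies too, and $Z(S,j)$ is at most the number of output nodes plus the number of errors. Otherwise the output nodes are final groups. Then $Z(S,j)$ is at most the number of final groups containing a near point, which is at most the number of output nodes plus the number of missed near points. In both cases $\mathbb EZ(S,j)\le n^{\rho(c)+o(1)}$, and Lemma 9 applies. □

### C: Proof of Theorem 4

*Proof.* Let $\delta_{\min}$ and $\delta_{\max}$ be the smallest and largest distances in $\mathcal D$.

**Anchors.** Locality sensitive hashing [8] with approximation factor $L/2$ has exponent $O(1/L)$. For a given radius $R$, it uses space $dnL^{O(1)}$ and query time $dL^{O(1)}$. If some data point is within $R$ of $q$, it returns one within $LR/2$, except with probability $e^{-L^2}$ after repetition. Building it for radii that are powers of two supplies an anchor $p\in\mathcal D$. If no anchor is found, we return the empty set.

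If $r\ge2\delta_{\max}/(c-1)$, take any $x\in\mathcal D$. Return everything if $|x-q|\le r+\delta_{\max}$, and nothing otherwise. If $r\le\delta_{\min}/(2L)$, an anchor for radius $\delta_{\min}/(2L)$ is the only possible near point. The remaining radii span a polynomial range, so they involve $L^{O(1)}$ hash structures and levels.

**The index.** Start the tree at the last level with $\Delta_j\ge n^5\delta_{\max}$, with $\Delta_j$ as in the proof of Theorem 3. This conditions on an event of probability at least $1-n^{-2}$, so the earlier bounds persist.

To sample the next atom that covers a point of the uncovered set $S$, make proposals at rate $|S|$. Each proposal picks $x\in S$ uniformly and a mark $(y,v)$ uniformly under the graph of $\varphi_x$. Accept it with probability one over the number of points of $S$ that it covers. This takes expected polynomial time.

Store the atom and the interval of each node. For each $p\in\mathcal D$ and each level, store the list of entry nodes, whose expected length is $O(1)$.

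**Time of Algorithm 1.** Scores are at least 1, so the search abandons a node as soon as its score product exceeds $M$. By (3), it expands $Mn^{o(1)}$ nodes in expectation, at a cost of $O(d)$ per child. Whether a node is expanded is determined before it is split.

If a node of level $j$ has diameter at most $\Delta_j$, its image under $\Phi_{j+1}$ has width at most $\Delta_j\sqrt{2Lt_{j+1}}=8L^{3/4}$. By Lemma 8(c), it has $n^{o(1)}$ children in expectation. Larger nodes occur only in irregular trees, which contribute $O(n^{-2}\cdot dnk)$. The expected time is thus $dMn^{o(1)}$.

**First exponent.** If $\theta(c)>1$, take $M=n^{1/\theta(c)+o(1)}$, large enough that the expected number of errors in Theorem 1 tends to zero. If $\theta(c)\le1$, the second exponent is the smaller one.

**Second exponent.** Let $\gamma=c^{1/3}$ and $M=n^{1/(2+\theta(\gamma))}$. Run Algorithm 1 with factor $\gamma$ and radius $\gamma r$, and call the union of its intervals $S$. On an independent auxiliary index, run it with factor $\gamma$ and radii $r$ and $\gamma^2r$, obtaining $S^-$ and $S^+$.

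Every point of $(S^-\setminus S)\cup(S\setminus S^+)$ is an error of one of these three runs. This set therefore has expected size at most $n^{1+o(1)}M^{-\theta(\gamma)}=M^2n^{o(1)}$. Represent each point by its ranks in the two orders. The set is then cut out by $M^2n^{o(1)}$ rectangles in expectation, so a planar range tree lists it in expected time $M^2n^{o(1)}$. Compute the distance from $q$ to each listed point. Add those within $r$ to $S$, and remove those beyond $cr$.

A near point missing from $S$ is corrected unless $S^-$ misses it. A far point in $S$ is corrected unless $S^+$ includes it. Each of these events has probability at most $1/e$. After repeating with $\lceil2L\rceil$ independent auxiliary indexes, an error remains with probability at most $1/n$. □

### D: Proof of Theorem 5

On $\{0,1\}^d$, let $Gf(x)=\sum_{x'\sim x}(f(x')-f(x))$, where the sum is over neighbors in the cube, and let $H_t=e^{tG}$. Then $H_t1_S(q)$ is the probability of landing in $S$ when each bit of $q$ is flipped independently with probability $p(t)=(1-e^{-2t})/2$.

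The key lemma says that a set which is likely at one noise rate is rarely very unlikely at another.

**LEMMA 10.** *Let $s,\kappa>0$ and $M,n\ge1$. Let $S,Q\subseteq\{0,1\}^d$ be nonempty, and suppose that $H_s1_S\ge1/M$ and $H_{\kappa s}1_S\le1/n$ on $Q$. Put $\zeta=|S|^{-1}\sum_{q\in Q}H_s1_S(q)$. Then*
$$2\sqrt{\kappa\ln n}\le(\kappa+1)\sqrt{\ln M}+|\kappa-1|\sqrt{\ln(1/\zeta)}.$$

*Proof.* Let $f$ and $g$ be positive functions on the cube. For $0\le t\le s$, put
$$f_t=H_tf,\qquad g_t=H_{s-t}g,\qquad Z=\sum g\,H_sf,\qquad m_t=f_tg_t/Z.$$
Each $m_t$ is a probability distribution.

Let $h_t>0$ solve $\partial_th_t=kGh_t$ for a real constant $k$. Orient each edge $xx'$ arbitrarily. At time $t$, define $\alpha,\beta,z,\omega$ on that edge by
$$\frac{f_t(x')}{f_t(x)}=e^{\alpha+\beta},\quad\frac{g_t(x')}{g_t(x)}=e^{\alpha-\beta},\quad\frac{h_t(x')}{h_t(x)}=e^{\alpha+z},\quad\omega=2\sqrt{m_t(x)m_t(x')}.$$
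Then $m_t(x)=\omega e^{-\alpha}/2$ and $m_t(x')=\omega e^{\alpha}/2$. We have
$$Z\,\partial_tm_t(x)=\sum_{x'\sim x}\big(f_t(x')g_t(x)-f_t(x)g_t(x')\big).$$
So the edge contributes $\omega\sinh\beta$ to $\partial_tm_t(x)$ and the opposite amount to $\partial_tm_t(x')$. It contributes $k\omega(\cosh z-\cosh\alpha)$ to $\sum m_t\,\partial_th_t/h_t$. Hence
$$-\frac d{dt}\sum m_t\ln h_t=\sum_{\text{edges}}\omega E,\qquad E=(\alpha+z)\sinh\beta+k(\cosh\alpha-\cosh z).\tag{6}$$

Let $\lambda=\sinh\beta/(2\beta)$, with $\lambda=1/2$ if $\beta=0$. The function $u\mapsto\cosh\sqrt u$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. Its tangent at $\beta^2$ gives
$$\cosh z\ge\cosh\beta+\lambda(z^2-\beta^2),\qquad\xi:=\cosh\alpha-\cosh\beta-\lambda(\alpha^2-\beta^2)\ge0.$$
Define two vectors in the plane:
$$\mathbf a=\big(\sqrt\lambda(\alpha+\beta),\sqrt\xi\big),\qquad\mathbf b=\big(\sqrt\lambda(\alpha-\beta),\sqrt\xi\big).$$

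We apply (6) three times.

- For $h_t=f_t$ we have $k=1$ and $z=\beta$, so $E=|\mathbf a|^2$.
- For $h_t=g_t$ we have $k=-1$ and $z=-\beta$, so $E=-|\mathbf b|^2$.
- For $h_t=H_{\kappa t}f$ we have $k=\kappa$. Using the tangent bound and then maximizing over $z$,
$$E\le2\lambda\beta(\alpha+z)+\kappa\lambda(\alpha^2-z^2)+\kappa\xi\le\frac{\lambda(\kappa\alpha+\beta)^2}{\kappa}+\kappa\xi=\frac{|(\kappa+1)\mathbf a+(\kappa-1)\mathbf b|^2}{4\kappa}.$$

Integrate over $t\in[0,s]$. The first two cases give
$$\mathcal A:=\sum m_0\ln f-\sum m_s\ln H_sf=\int_0^s\sum\omega|\mathbf a|^2\,dt,$$
$$\mathcal B:=\sum m_s\ln g-\sum m_0\ln H_sg=\int_0^s\sum\omega|\mathbf b|^2\,dt.$$
The third case and Minkowski's inequality give
$$\sum m_0\ln f-\sum m_s\ln H_{\kappa s}f\le\frac{\big((\kappa+1)\sqrt{\mathcal A}+|\kappa-1|\sqrt{\mathcal B}\big)^2}{4\kappa}.\tag{7}$$

Let $f\to1_S$ and $g\to1_Q$. The terms $\sum m_0\ln f$ and $\sum m_s\ln g$ tend to zero. The other terms converge, because $H_t$ has positive entries for $t>0$. In the limit, $m_s$ is supported on $Q$. So the left side of (7) is at least $\ln n$, and $\mathcal A\le\ln M$. Finally, $Z=\zeta|S|$, and Jensen's inequality gives
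$$\mathcal B\le\ln\sum\frac{m_0}{H_s1_Q}=\ln\frac{|S|}Z=\ln\frac1\zeta.\qquad\square$$

*Proof of Theorem 5.* By averaging, it suffices to give one distribution of instances that is hard for every fixed order.

**The instances.** We may assume $\delta<\rho(c)$. Let $M=n^{\rho(c)-\delta/2}$, and fix $\kappa>c$ with $\rho(\kappa)>\rho(c)-\delta/2$. Since $p(\kappa s)/p(s/\kappa)\to\kappa^2$ as $s\to0$, we can fix $s,p_0>0$ with
$$p(s/\kappa)<p_0,\qquad c^2p_0<p(\kappa s).$$
By passing to a subcube, assume $d=\lceil CL\rceil$. Let $r=\sqrt{p_0d}$ and choose $q$ uniformly. Form $\mathcal D$ from $\lfloor n/2\rfloor$ independent noisy copies of $q$ at time $s/\kappa$, and as many at time $\kappa s$.

For large $C$, Hoeffding's inequality shows that, with probability at least $1-1/n$, all copies of the first kind are near and all copies of the second kind are far. We also take $C$ large enough that $(1-p(s))^d\le1/n$.

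**Deficient intervals.** Fix an order and halve it repeatedly, obtaining dyadic intervals of depths $0,\dots,d$. Given $q$, call $H_s1_S(q)$ the *mass* of an interval $S$. Call $S$ *deficient* if its mass is at least $1/M$ but
$$\min\{H_{s/\kappa}1_S(q),\,H_{\kappa s}1_S(q)\}\le1/n.$$
The inequality of Lemma 10 is unchanged when $\kappa$ is replaced by $1/\kappa$. In both cases it gives
$$(\kappa-1)\sqrt{\ln(1/\zeta)}\ge(\kappa+1)\big(\sqrt{\rho(\kappa)L}-\sqrt{\ln M}\big)=\Omega(\sqrt L).$$
Thus the masses of $S$, summed over all $q$ for which $S$ is deficient, total at most $n^{-\Omega(1)}|S|$. Summing over $S$, the expected total mass of the deficient intervals is at most $(d+1)n^{-\Omega(1)}=o(1)$. For at least half of the points $q$, this total is at most $1/4$. Fix such a $q$.

**Many mixed intervals.** Call a dyadic interval *heavy* if its mass exceeds $8d/M$. The whole cube is heavy, and no singleton is heavy. Each depth has at most $M/(8d)$ heavy intervals, so there are at most $M/8$ in all. Their non-heavy children partition the cube into at most $M/4$ intervals.

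From this partition, discard the deficient intervals and those of mass below $1/M$. At least half of the mass remains, so at least $M/(16d)$ disjoint intervals remain. Each of them receives copies of both kinds with probability at least $(1-e^{-1/3})^2>1/16$.

An interval that contains a near point and a far point contains a change between near and far. Each block of near points accounts for at most two changes. The event that some copy is at the wrong distance affects the expected number of mixed intervals by at most 1. Therefore
$$\mathbb E\,N(q,r)\ge\frac12\Big(\frac{M}{512d}-1\Big)\ge n^{\rho(c)-\delta}.\qquad\square$$

### E: Proof of Theorem 7, Upper Bounds

The data inside a ball of radius $r$ can have width of order $r\sqrt L$. The next lemma moves the points slightly so that all small balls become narrower at once.

**LEMMA 11.** *Let $\mathcal D\subset\mathbb R^d$ have at most $n$ points, let $\Delta>0$, and let $J\ge1$ be an integer. There is a map $F:\mathcal D\to\mathbb R^d$ with $|F(x)-x|\le\Delta$ such that every ball $B(q,r)$ that meets $\mathcal D$ and has $0<r\le2^{-J-1}\Delta$ satisfies*
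$$w\big(F(\mathcal D\cap B(q,r))\big)\le6r\sqrt{L/J}.$$

*Proof.* For $x\in\mathbb R^d$ and $\beta>0$, draw $y\sim\mathcal N(x,I/\beta)$. Then draw $z\in\mathcal D$ with probability proportional to $e^{-\beta|y-z|^2/4}$. Write $\pi_{x,\beta}$ for the law of $z$ and $\mathbb E_{x,\beta}$ for its expectation. By the data processing inequality,
$$\mathrm{KL}(\pi_{x,\beta}\,\|\,\pi_{q,\beta})\le\beta|x-q|^2/2.\tag{8}$$

Fix $x\in\mathcal D$ and let $\psi(s)=\ln\sum_{z\in\mathcal D}e^{-s|z-x|^2}$. For $s\ge0$ this lies in $[0,L]$. Write $y=x+g/\sqrt\beta$. The conditional probability of $z$ is proportional to
$$W_z=\exp\big(\tfrac12\sqrt\beta\,\langle g,z-x\rangle-\tfrac14\beta|z-x|^2\big),\qquad\text{and}\qquad\mathbb EW_z=e^{-\beta|z-x|^2/8}.$$
Jensen's inequality gives
$$\frac\beta{16}\mathbb E_{x,\beta}|z-x|^2\le\mathbb E\ln\sum_zW_ze^{\beta|z-x|^2/16}-\mathbb E\ln\sum_zW_z\le\psi(\beta/16)-\psi(\beta/4).$$
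The last step uses concavity of the logarithm for the first term, and convexity in $g$ for the second.

Take $\beta_i=4^{i+1}L/\Delta^2$ for $i=1,\dots,J$. The right sides telescope, so
$$\sum_{i=1}^J\beta_i\,\mathbb E_{x,\beta_i}|z-x|^2\le16L.\tag{9}$$
Define $F(x)=J^{-1}\sum_i\mathbb E_{x,\beta_i}z$. Since $\beta_i\ge16L/\Delta^2$, inequality (9) gives $|F(x)-x|\le\Delta$.

Now fix $B(q,r)$, a number $\lambda>0$, and a new standard Gaussian vector $g$. Put
$$Y_i(g)=\mathbb E_{q,\beta_i}\exp\big(\lambda\beta_i\langle g,z-q\rangle-\lambda^2\beta_i^2|z-q|^2/2\big).$$
Its mean over $g$ is 1, so $\mathbb E\ln Y_i\le0$. Apply the variational inequality $\mathbb E_\pi h\le\mathrm{KL}(\pi\|\pi')+\ln\mathbb E_{\pi'}e^h$ together with (8). For every $x\in\mathcal D\cap B(q,r)$ and every $g$, we obtain
$$\langle g,\mathbb E_{x,\beta_i}z-q\rangle\le\frac{\lambda\beta_i}2\mathbb E_{x,\beta_i}|z-q|^2+\frac{r^2}{2\lambda}+\frac{\ln Y_i(g)}{\lambda\beta_i}.$$

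Average over $i$, using (9), $|z-q|^2\le2|z-x|^2+2r^2$ and $r^2\sum_i\beta_i\le2L$. The resulting bound does not depend on $x$. Maximizing over $x$ and averaging over $g$ bounds the width by
$$\frac{18\lambda L}J+\frac{r^2}{2\lambda}.$$
Choose $\lambda=(r/6)\sqrt{J/L}$. □

*Proof of the upper bounds.* We first remove the dependence on $d$. By [17], for $0<\delta<1$ there is a map $f:\mathbb R^d\to\mathbb R^{O(L/\delta^2)}$ such that
$$|x-q|\le|f(x)-f(q)|\le(1+\delta)|x-q|\qquad(x\in\mathcal D,\ q\in\mathbb R^d).$$
So we may assume $d=O(L/\delta^2)$, at the price of replacing $c$ by $c/(1+\delta)$. For $c=1+\varepsilon$, take $\delta=\varepsilon/2$ and apply Theorem 3.

For the other range, take $\delta=1/2$. Since $N^*\le n$, it is enough to treat the case where the new factor, still called $c$, is at least 25.

Let $J=\lfloor\log_2((c-1)/12)\rfloor$ and $\Delta_j=2^{-j}$. Let $F_j$ be the map of Lemma 11 for $\Delta=\Delta_j/3$. Build the tree on $\mathcal D$ with
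$$\Phi_j=\frac{18\sqrt L}{\Delta_j}F_j.$$

If $|x-x'|\ge\Delta_j$, then $|\Phi_j(x)-\Phi_j(x')|\ge6\sqrt L$. Such a pair stays together at level $j$ with probability at most $n^{-4}$. If $\Delta_j\ge n^5|x-x'|$, apply Lemma 11 to $B(x,|x-x'|)$. The diameter bound gives $|\Phi_j(x)-\Phi_j(x')|=O(L|x-x'|/\Delta_j)$, and these terms sum over $j$ to $O(Ln^{-5})$. By Lemma 8(b), the tree is well defined and is regular with probability at least $1-n^{-2}$.

Fix a query with nonempty near set $A$. For $j\le j_+$ we have $\Delta_j>(c-1)r/2$, and hence $r\le2^{-J-1}\Delta_j/3$. Lemma 11 gives
$$w(\Phi_j(A))\le w_j:=\frac{108Lr}{\Delta_j\sqrt J},\qquad\sum_{j\le j_+}w_j\le\frac{432L}{(c-1)\sqrt J}.$$
Only $O(\ln L)$ of these $w_j$ exceed 1. The variable $Z(S,j)$ is at most the number of final groups that meet $A$. By Lemma 8(c),
$$\mathbb EZ(S,j)\le(1+L)^{O(\ln L)}\exp\Big(\frac{6\cdot432\,L}{(c-1)\sqrt J}\Big).$$
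Since $J$ is at least an absolute constant times $\ln c$, Lemma 9 completes the proof. □

### F: Proof of Theorem 7, Lower Bounds

*Proof for $c\ge2$.*

**From orders to partitions.** Cut any order greedily, from the left, into maximal intervals of diameter at most $2cr$. An interval with no far point has diameter at most $2cr$. It therefore cannot contain a whole part together with the next point, so it meets at most two parts. Hence $B(q,r)$ meets at most $2N(q,r)$ parts. It suffices to prove a lower bound for all partitions into parts of diameter at most $2cr$.

**The database.** Let $m\ge3$ be the least integer with $m\sqrt{\ln m}\ge2c$. Then $m\ln m$ is at most an absolute constant times $c\sqrt{\ln c}$. Put
$$d=\lfloor L/2\rfloor,\qquad\omega=\frac1{32m\ln m},\qquad k=2m\omega d=\frac d{16\ln m},\qquad r=\sqrt{2k}.$$
These choices give $(2cr)^2\le m^2d/8$.

Call the values $1,\dots,m-1$ *interior*. Let $\nu$ be the product probability measure on $\{0,\dots,m\}^d$ in which $0$ and $m$ have relative weight 1 and each interior value has relative weight $\omega$. Let $\mathcal D$ consist of the vectors with at most $k$ interior coordinates. Then $|\mathcal D|\le3^dm^k\le n$. The expected number of interior coordinates is at most $k/4$, so $\nu(\mathcal D)\ge1/2$.

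**Expansion.** We claim that every nonempty $S\subseteq\mathcal D$ of diameter at most $2cr$ satisfies
$$\nu\{q:\operatorname{dist}(q,S)\le r\}\ge\tfrac12(1+\omega)^{d/2}\,\nu(S).\tag{10}$$

Reflecting a coordinate by $i\mapsto m-i$ preserves $\nu$, $\mathcal D$ and distances. So we may assume that some $x^0\in S$ has no coordinate equal to $m$. A nonzero coordinate of $x\in S$ is then interior in $x$, or interior in $x^0$, or differs from that of $x^0$ by $m$. There are at most $2k+d/8\le d/4$ such coordinates.

Assign to $x$ the box $R(x)=\prod_iR(x_i)$, where
$$R(0)=\{0,1\},\qquad R(i)=\{i+1\}\quad(1\le i\le m-2),\qquad R(m-1)=R(m)=\{m\}.$$
Distinct boxes are disjoint. Let $[x]$ be the class of all grid points that have the same box as $x$. Comparing weights coordinate by coordinate, for $x\in S$ we get
$$\frac{\nu(R(x))}{\nu([x])}=(1+\omega)^{\#\{i:\,x_i=0\}-\#\{i:\,x_i\ge m-1\}}\ge(1+\omega)^{d/2}.$$

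A point $q\in R(x)$ differs from $x$ by at most 1 in each coordinate. It differs only at interior coordinates of $x$, and at coordinates with $x_i=0$ and $q_i=1$. Under $\nu$ conditioned on $R(x)$, the expected number of the latter is at most $\omega d\le k/2$. So at least half of the measure of $R(x)$ lies within distance $r$ of $x$. Summing over one representative in $S$ of each class that meets $S$ proves (10).

Finally, sum (10) over the parts of a partition. For $q\sim\nu$, the ball $B(q,r)$ meets at least $\frac14(1+\omega)^{d/2}$ parts in expectation. For large $n$, every order therefore has a query with
$$N(q,r)\ge\tfrac18(1+\omega)^{d/2}\ge n^{\omega/8}\ge n^{C_1/(c\sqrt{\ln c})}.\qquad\square$$

*Proof for $c=1+\varepsilon$.* Let $d=\lceil16L\rceil$. Hoeffding's inequality, applied to random sign vectors, gives $n$ unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/2$. Take them as $\mathcal D$.

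Let $q=g/|g|$ for a standard Gaussian vector $g$, and let $r^2=2-4\varepsilon$. A point $x$ is near if $\langle q,x\rangle\ge2\varepsilon$. It is far if $\langle q,x\rangle\le0$, because $c^2r^2<2$.

Fix an order and two consecutive points $x,x'$. The Gaussians $\langle g,x-x'\rangle$ and $\langle g,x+x'\rangle$ are independent. The first has standard deviation at least 1, and the second at most 2. Consider the event
$$\langle g,x-x'\rangle\ge8\varepsilon\sqrt d+2,\qquad|\langle g,x+x'\rangle|\le2,\qquad|g|\le2\sqrt d.$$
Its probability is at least $e^{-(32+o(1))\varepsilon^2d}-e^{-d/2}$. Since $\varepsilon\le1/10$, this is $n^{-512\varepsilon^2-o(1)}$.

On this event $x$ is near and $x'$ is far, so a block of near points ends at $x$. Summing over the $n-1$ consecutive pairs gives $\mathbb E\,N(q,r)\ge n^{1-512\varepsilon^2-o(1)}$. □
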